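# Wide Error-Function Networks Lose Plasticity under Concept Drift

Claude

*Autonomous unpublished manuscript*

### A balance law for high-dimensional on-line learning

**Abstract.** We study on-line gradient descent in layered networks that track a drifting target. The analysis concerns the order parameter equations for Gaussian inputs in the limit of infinite input dimension. The hidden units have the error-function activation, and their outputs are averaged with bounded weights. The learning rate $\eta$ is scaled so that the speed of learning does not depend on the width.

We prove that, without weight decay, every sufficiently wide two-layer network of this type loses its ability to learn. Its advantage over a constant prediction tends to zero in the time average. This holds for every bounded non-constant target, every learning rate, every positive rate of random drift and all non-degenerate initial weights. The proof rests on an exact balance law, valid at any finite width and learning rate.

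For committee machine targets, small $\eta$ and slow drift of strength $\delta$, the critical width is of order $1/\delta$. Narrower networks can track the target forever, and a weight decay of order $\eta\delta$ makes this possible at all large widths. These positive results assume a specialized initial state, or a random one if the target has a single unit. In the single-unit case, the networks that fail in the end first learn the rule accurately, and wide ReLU networks with fixed output weights keep tracking without weight decay.

**Keywords:** concept drift · loss of plasticity · on-line learning · soft committee machines · weight decay

## 1 Introduction

A system that is trained on a non-stationary stream of data has to remain able to learn indefinitely. Experiments show that neural networks often fail in this respect. After many changes of the task they learn worse than freshly initialized networks, while their weights grow and their units saturate. The effect is known as *loss of plasticity*, and weight decay is one of its remedies [8].

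The statistical physics of on-line learning [2, 3] offers a setting in which such effects can be studied exactly. Straat et al. [1] used it to analyse soft committee machines (SCM) under concept drift, with $K=2$ hidden units in the student and $M=2$ in the teacher. They found that gradient descent copes with weak drift. Weight decay appeared as an optional improvement, which acts differently on sigmoidal and on rectified linear (ReLU) units. They left the case $K>M$ open and speculated that drift might aggravate the effects of over-parameterization.

Here we show that the picture changes completely in wide networks. We use the Gaussian inputs, the drift and the error-function activation of [1], take the input dimension to infinity first, and normalize the output by the width. The results are as follows.

- Above a finite width, a two-layer network with bounded output weights and no weight decay ends up, in the time average, no better than a constant. This holds for every bounded non-constant teacher and all non-degenerate initial conditions, however slow the drift is (Theorem 1).
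- If the first layer feeds a deeper network with suitably bounded derivatives, the long-run mean squared advantage over a constant is $O(1/K)$ without weight decay (Theorem 2).
- For committee teachers, small learning rates and slow drift, the critical width is of order $1/\delta$, and weight decay removes the failure. Here the initial state is specialized, or random if $M=1$ (Theorem 3).
- For a single ReLU teacher unit, small learning rates and slow drift, randomly initialized ReLU-SCM track the target at all large widths without weight decay (Theorem 4).

A divergence of the weights at *large* learning rates has been known since [2, 3]. For stationary teachers, studies of normalized or fully trained networks found that additional hidden units reduce the error caused by label noise [5, 7]. In networks with an exact scale invariance, such as normalized ones, gradient noise is known to increase the weights [12, 13], and this has been linked to loss of plasticity [14]. Our mechanism is related to theirs, although the networks considered here have no such symmetry.

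Among the rigorous results on plasticity, Joudaki et al. [9] identify invariant manifolds of frozen or cloned units which training cannot leave. Zhao et al. [10] prove exponentially long trapping in a two-unit ReLU network after suitable pretraining. In [11], a different model leads to a loss of plasticity that decreases with the width. We are not aware of an earlier proof of complete failure under drift from every non-degenerate initial state.

Section 2 defines the model and derives the balance law. The theorems are stated, proved and discussed in Sec. 3. We conclude in Sec. 4 with a summary and the limits of the analysis.

## 2 Model and Methods

### 2.1 Layered neural networks

The student has weight vectors $w_1,\dots,w_K\in\mathbb R^N$. An input $\xi\sim\mathcal N(0,I_N)$ generates the fields $h_i=w_i\cdot\xi$ and the output

$$
y=\frac1K\sum_{i=1}^K a_i\,g(h_i),\qquad |a_i|\le 1. \tag{1}
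$$

Except in Sec. 3.4, the activation is $g(x)=\operatorname{erf}(x/\sqrt2)$. It satisfies

$$
g'(x)=\sqrt{2/\pi}\,e^{-x^2/2},\qquad g''(x)+x\,g'(x)=0. \tag{2}
$$

We write $g_i'=g'(h_i)$ and $g_i''=g''(h_i)$.

We also consider general readouts $y=F(g(h_1),\dots,g(h_K))$, where $F$ is twice continuously differentiable and, for some $L\ge1$,

$$
|F|\le L,\qquad K\,|\partial_iF|\le L,\qquad K^2\,|\partial_i^2F|\le L. \tag{3}
$$

The network (1) satisfies (3) with $L=1$. Another example is a smooth network of any depth applied to a fixed number of averages of the form (1).

The $a_i$, or $F$ and its first two derivatives, may depend continuously on time in any way. Trained upper layers are therefore included as long as they respect the bounds.

### 2.2 Student-teacher scenario and concept drift

The teacher has orthonormal vectors $B_1,\dots,B_M$ and fields $b_m=B_m\cdot\xi$. It provides the label $\tau(b)$, where $\tau$ is measurable, $|\tau|\le1$ and $\operatorname{Var}\tau>0$. The *committee teacher* is $\tau=\frac1M\sum_m g(b_m)$.

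With the residual $r=\tau-y$, each new example causes the update

$$
w_i\leftarrow\Big(1-\frac\gamma N\Big)w_i+\frac\eta N\,f_i\,\xi,\qquad f_i=K\,r\,\frac{\partial y}{\partial h_i}. \tag{4}
$$

Here $\eta>0$ is the learning rate and $\gamma\ge0$ the weight decay. For the network (1) we have $f_i=a_i\,r\,g_i'$. The factor $K$ is the usual scaling that keeps the speed of learning independent of the width [6, 7]. For $K=M$, $a_i=1$ and the committee teacher, this is the model of [1] up to a rescaling of $\eta$ and of the error.

Time is measured by $\alpha$, the number of examples divided by $N$. We treat two types of real drift, each with a characteristic time $T$.

**(A) Gradual drift.** The teacher vectors diffuse as in [1]. They remain orthonormal, and each has overlap $1-\delta/N$ with its previous position. Here $\delta>0$, and we set $T=1/\delta$.

**(B) Sudden drift.** At the times $T,2T,\dots$ the teacher vectors are replaced by independent random ones. They are fixed in between, and we set $\delta=0$.

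### 2.3 Mathematical description of the training dynamics

(a) *Order parameters.* Let $R_{im}=w_i\cdot B_m$ and $Q_{ij}=w_i\cdot w_j$. Brackets $\langle\cdot\rangle$ denote averages over the centered Gaussian fields with $\langle bb^\top\rangle=I$, $\langle hb^\top\rangle=R$ and $\langle hh^\top\rangle=Q$. We will use

$$
\Sigma=Q-RR^\top,\qquad V=I-R^\top Q^{-1}R,\qquad J=\operatorname{tr}(R^\top\Sigma^{-1}R)=\operatorname{tr}V^{-1}-M .
$$

Here $\Sigma$ is the covariance of $h$ given $b$, and $V$ is the covariance of $b$ given $h$. The last equality is the Woodbury identity.

(b) *Differential equations.* For $N\to\infty$ the dynamics is described by

$$
\begin{aligned}
\dot R&=\eta\langle fb^\top\rangle-(\delta+\gamma)R,\\
\dot Q&=\eta\langle fh^\top+hf^\top\rangle+\eta^2G-2\gamma Q,\qquad G=\langle ff^\top\rangle .
\end{aligned} \tag{5}
$$

At a switch of type (B), $R$ is reset to zero and $Q$ is unchanged.

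These are the equations of [2, 3], with the drift and decay terms of [1]. For their relation to (4) on bounded time intervals see [4, 5, 6]. All of our theorems are statements about the solutions of (5). The term $\eta^2G$, which is dropped in the small learning rate analysis of [1], will be essential.

(c) *Initial conditions.* We always assume $\Sigma(0)\succ0$, that is, the student and teacher vectors are linearly independent. *Random initialization* means $R(0)=0$ and $Q(0)=I$. While $\Sigma\succ0$, the density of $(b,h)$ is smooth in $(R,Q)$, so (5) has a unique local solution.

(d) *Generalization error.* The error is $\epsilon_g=\frac12\langle r^2\rangle$. The best constant prediction has the error $\epsilon_0=\frac12\operatorname{Var}\tau$. We call

$$
\Delta=\max(\epsilon_0-\epsilon_g,\,0)
$$

the *advantage* of the student.

### 2.4 The balance law

Define

$$
\Phi=\operatorname{tr}Q+\ln\det\Sigma,\qquad
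S=K\sum_i\Big\langle g_i'^2\big[(\partial_iF)^2-r\,\partial_i^2F\big]\Big\rangle .
$$

The bounds (3) give $|S|\le2L^2$. For the network (1),

$$
S=\frac1K\sum_i a_i^2\langle g_i'^2\rangle=\frac2{\pi K}\sum_i\frac{a_i^2}{\sqrt{1+2Q_{ii}}}<1. \tag{6}
$$

**Proposition 1.** *Let $g$ be the error-function activation and assume (3). The solution of (5) exists for all $\alpha$, with $\Sigma\succ0$. The function $\Phi$ does not decrease at a switch, and between switches*

$$
\dot\Phi=\eta^2\operatorname{tr}\big[(I+\Sigma^{-1})G\big]+2\delta J-2\eta S-2\gamma(\operatorname{tr}Q+K). \tag{7}
$$

*Moreover, with $A=3L^2\eta+3L^4\eta^2$,*

$$
\dot Q_{ii}\le A(1+Q_{ii})^{-1/2}-2\gamma Q_{ii},\qquad \Phi\le2\operatorname{tr}Q=O(\alpha^{2/3}). \tag{8}
$$

*Proof.* Write $h=Rb+z$, where $z\sim\mathcal N(0,\Sigma)$ is independent of $b$. From (5),

$$
\dot\Sigma=\eta\langle fz^\top+zf^\top\rangle+\eta^2G+2\delta RR^\top-2\gamma\Sigma .
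$$

Gaussian integration by parts in $z$ gives $\langle fz^\top\rangle=H\Sigma$, where $H_{ij}=\langle\partial f_i/\partial h_j\rangle$. Hence

$$
\frac{d}{d\alpha}\ln\det\Sigma=2\eta\operatorname{tr}H+\eta^2\operatorname{tr}(\Sigma^{-1}G)+2\delta J-2\gamma K. \tag{9}
$$

On the other hand,

$$
\operatorname{tr}\dot Q=2\eta\langle f\cdot h\rangle+\eta^2\operatorname{tr}G-2\gamma\operatorname{tr}Q .
$$

Since $f_i=Kr\,\partial_iF\,g_i'$, we have

$$
\frac{\partial f_i}{\partial h_i}+h_if_i=Kr\,\partial_iF\,(g_i''+h_ig_i')-Kg_i'^2\big[(\partial_iF)^2-r\,\partial_i^2F\big].
$$

The first term vanishes by (2). Thus $\operatorname{tr}H+\langle f\cdot h\rangle=-S$, which proves (7). A switch replaces $\Sigma$ by $Q\succeq\Sigma$ and cannot decrease $\Phi$.

For (8), note that $|f_i|\le2L^2g_i'$, and that $\langle|h_i|g_i'\rangle$ and $\langle g_i'^2\rangle$ are both at most $\frac2\pi(1+Q_{ii})^{-1/2}$. This gives the differential inequality. It implies that $(1+Q_{ii})^{3/2}$ grows at most linearly. Also $\ln\det\Sigma\le\operatorname{tr}\Sigma\le\operatorname{tr}Q$.

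Finally, on a bounded time interval $Q$ is bounded by (8) and $\Phi$ is bounded below by (7). So $\det\Sigma$ stays away from zero, and the solution can be continued. ∎

The point of (7) is a comparison of orders. The gradient noise contributes $\eta^2\operatorname{tr}G$, a sum of $K$ non-negative terms. In the absence of weight decay the only opposing term is $2\eta S$, and it is bounded independently of $K$.

### 2.5 Three estimates

The first lemma shows that tracking requires persistent gradient noise. We write $\|R\|$ for the Frobenius norm and $R_i$ for the rows of $R$.

**Lemma 1.** *Under the assumptions of Proposition 1, $\Delta^2\le L^2\|R\|^2/K$. For both types of drift,*

$$
\int_0^\alpha\Delta^2\le\mathrm{const}+\frac{L^2T^2\eta^2}{K}\int_0^\alpha\operatorname{tr}G. \tag{10}
$$

*If $\operatorname{tr}G\to0$, then $R\to0$.*

*Proof.* Let $\tilde y(b)=\langle y\mid b\rangle$. From $h=Rb+z$ we get

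$$
|\nabla\tilde y|\le\frac LK\sum_i|R_i|\le \frac{L\|R\|}{\sqrt K}.
$$

By the Gaussian Poincaré inequality, the same bound holds for the standard deviation of $\tilde y$. Since $\epsilon_g\ge\frac12\operatorname{Var}(\tau-\tilde y)\ge\epsilon_0-\operatorname{Cov}(\tau,\tilde y)$ and $\operatorname{Var}\tau\le1$, the first claim follows.

Bessel's inequality gives $\|\langle fb^\top\rangle\|^2\le\operatorname{tr}G$. In case (A), Eq. (5) therefore yields

$$
\frac d{d\alpha}\|R\|^2\le-\delta\|R\|^2+\frac{\eta^2}{\delta}\operatorname{tr}G .
$$

In case (B), if the most recent switch occurred at $\alpha_*$, it yields

$$
\|R(\alpha)\|^2\le\Big(\eta\int_{\alpha_*}^\alpha\sqrt{\operatorname{tr}G}\Big)^2\le T\eta^2\int_{\alpha_*}^\alpha\operatorname{tr}G .
$$

Each of these inequalities implies the last claim and, after integration, (10). ∎

The second lemma shows that uncertainty about the teacher produces gradient noise in every unit.

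**Lemma 2.** *For each $\theta\in(0,1]$ there is $\nu(\theta)>0$, depending only on $\tau$ and $\theta$, such that $V\succeq\theta I$ implies*

$$
\langle r^2g_i'^2\rangle\ge\nu(\theta)\,\langle g_i'^2\rangle\quad\text{for all } i .
$$

*For the committee teacher one can take $\nu(\theta)=\theta/(\pi M)$.*

*Proof.* Reweight the law of the fields by $g_i'^2\propto e^{-h_i^2}$ and normalize it. Then $h$ is still a centered Gaussian, with covariance at most $Q$. The law of $b$ given $h$ is unchanged. It is $\mathcal N(\hat b,V)$ with $\hat b=R^\top Q^{-1}h$. Under the new law, $\hat b$ and $b$ are therefore centered Gaussians with covariance at most $I$.

Because $y$ is a function of $h$, we have $\langle r^2\mid h\rangle\ge\operatorname{Var}(\tau\mid h)$. This variance is a continuous, strictly positive function of $(\hat b,V)$ on the compact set where $|\hat b|^2\le2M$ and $\theta I\preceq V\preceq I$. The event $|\hat b|^2\le2M$ has probability at least $1/2$. So half of the minimum can serve as $\nu(\theta)$.

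For the committee teacher, projection onto linear functions of $b$ and integration by parts give

$$
\operatorname{Var}(\tau\mid h)\ge\theta\,|\langle\nabla\tau\mid h\rangle|^2 .
$$

Under the new law, each $g'(b_m)$ has mean at least $\pi^{-1/2}$. Jensen's inequality now gives $\theta/(\pi M)$. ∎

The third lemma limits the speed at which uncertainty can be removed. Its proof completes a square, as in the variational method of [15].

**Lemma 3.** *In case (B), $V\succeq e^{-T}I$ for all $\alpha\ge T$.*

*Proof.* For a fixed $\beta\in\mathbb R^M$, the quantity $\beta^\top V\beta$ is the minimum over $x\in\mathbb R^K$ of $\langle(\beta\cdot b-x\cdot h)^2\rangle$. We differentiate at the minimizer $x=Q^{-1}R\beta$. The decay terms cancel, and

$$
\beta^\top\dot V\beta=-2\eta\big\langle(x\cdot f)(\beta\cdot b-x\cdot h)\big\rangle+\eta^2\langle(x\cdot f)^2\rangle\ge-\beta^\top V\beta .
$$

Since $V=I$ after each switch, the claim follows. ∎

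## 3 Results and Discussion

### 3.1 Loss of plasticity above a finite width

**Theorem 1.** *Consider the network (1) with the error-function activation and $\gamma=0$. Fix a teacher $\tau$ as in Sec. 2.2, a learning rate $\eta>0$ and a drift of type (A) or (B). There is a $K_0$, depending only on these, such that the following holds for every $K\ge K_0$.*

*(a) For all output weights $a_i(\alpha)$ and all initial conditions with $\Sigma(0)\succ0$,*

$$
\frac1\alpha\int_0^\alpha\Delta^2=O(\alpha^{-1/3}),\qquad
\frac1\alpha\int_0^\alpha\sum_i\frac{a_i^2}{\sqrt{1+2Q_{ii}}}=O(\alpha^{-1/3}).
$$

*(b) In case (A), the time average of $\operatorname{tr}(R^\top Q^{-1}R)$ is also $O(\alpha^{-1/3})$.*

*(c) For $a_i=1$ and random initialization, no time average is needed: $Q_{ii}\asymp\alpha^{2/3}$, $R\to0$ and $\Delta\to0$.*

*For the committee teacher in case (A), one can take*

$$
K_0=4\pi M\Big(\frac1\eta+\frac2\delta\Big). \tag{11}
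$$

The implied constants may depend on all parameters and on the initial condition.

The second estimate in (a) says that every unit with a non-negligible output weight saturates. Part (b) says that the whole span of the student vectors becomes orthogonal to the teacher, in the time average.

*Proof.* Put $\theta=\delta/(\delta+2\eta)$ in case (A) and $\theta=e^{-T}$ in case (B). Let $K_0=4/(\eta\,\nu(\theta))$. For the committee teacher in case (A), this is (11). We claim that for $\alpha\ge T$,

$$
\tfrac12\eta^2\operatorname{tr}G+\delta J\ge2\eta S. \tag{12}
$$

Suppose first that $V\succeq\theta I$. Lemma 2 and (6) give $\operatorname{tr}G\ge\nu(\theta)KS$, and (12) follows from $K\ge K_0$. By Lemma 3, this covers case (B).

Otherwise we are in case (A), and $V$ has an eigenvalue below $\theta$. Then $J\ge1/\theta-1=2\eta/\delta$, and (12) follows from $S<1$.

We insert (12) into the balance law (7) and use $\operatorname{tr}(\Sigma^{-1}G)\ge0$. This gives

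$$
\dot\Phi\ge\tfrac12\eta^2\operatorname{tr}G+\delta J\ge2\eta S. \tag{13}
$$

The function $\Phi$ does not decrease at switches, and $\Phi\le O(\alpha^{2/3})$ by (8). Hence the integrals of $\operatorname{tr}G$, $\delta J$ and $S$ over $[0,\alpha]$ are all $O(\alpha^{2/3})$. Part (a) follows from (10) and (6). Part (b) follows from $\operatorname{tr}(R^\top Q^{-1}R)\le J$.

In part (c), the equations and the initial condition are invariant under permutations of the student units. So all $Q_{ii}$ equal a common value $s$. By (8) we have $s=O(\alpha^{2/3})$, and therefore $S\ge c\,\alpha^{-1/3}$ for large $\alpha$ and some $c>0$. Integrating (13) gives

$$
2Ks\ge\Phi\ge c'\alpha^{2/3}-\mathrm{const},\qquad c'>0 .
$$

Thus $s\asymp\alpha^{2/3}$ and $\operatorname{tr}G\le4KS\to0$. Lemma 1 completes the proof. ∎

### 3.2 Deeper networks and insufficient weight decay

**Theorem 2.** *Let the first layer have the error-function activation, and let the readout satisfy (3). For every teacher as in Sec. 2.2, both types of drift, all $K$, $\eta$, $\gamma$ and every initial condition with $\Sigma(0)\succ0$,*

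$$
\limsup_{\alpha\to\infty}\frac1\alpha\int_0^\alpha\Delta^2\le L^2T^2\Big(\frac{4L^2\eta}{K}+2\gamma+(2\gamma A^2)^{1/3}\Big).
$$

*Proof.* By (7) and $|S|\le 2L^2$,

$$
\eta^2\operatorname{tr}G\le\dot\Phi+4L^2\eta+2\gamma(\operatorname{tr}Q+K).
$$

By (8), the upper limit of the time average of $\dot\Phi$ is at most zero. If $\gamma>0$, Eq. (8) also gives $\limsup Q_{ii}\le(A/2\gamma)^{2/3}$. Now average over time and apply (10). ∎

Within the class (3), no way of training the upper layers prevents the long-run advantage from vanishing as $K\to\infty$ and $\gamma\to0$.

### 3.3 Critical width and the effect of weight decay

We now show that the failure is preceded by successful learning, that (11) has the right order in $\delta$, and that weight decay removes the failure. We take the committee teacher and $a_i=1$, in one of two settings.

- **(i)** $M=1$, random initialization, and drift (A) or (B).
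- **(ii)** Any $M$, drift (A), and $K=Mn$ units in $M$ groups of size $n$. A unit in group $k$ starts at $w_i=\sqrt2\,B_k+z_i$, where the $z_i$ are orthonormal and orthogonal to the teacher vectors.

Let $t$ be the time since the last switch, or since the start if there has been none.

**Theorem 3.** *There are constants $c,C>0$, depending only on $M$, with the following property. In setting (i) or (ii), suppose that $\eta$, $1/K$, $\gamma/\eta$ and $\delta/\eta$ are all at most $c$. Then*

$$
\epsilon_g(\alpha)\le C\Big(e^{-c\eta t}+\frac\delta\eta+\frac{\gamma^2}{\eta^2}+\frac1K\Big) \tag{14}
$$

*for all $\alpha\le cT/\eta$. The bound holds for all $\alpha\ge0$ if, in addition,*

$$
\frac1K+\frac\gamma\eta\ge\frac CT. \tag{15}
$$

*Proof.* Below, $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line. Setting (i) is regarded as a single group with $n=K$. We may assume $n\ge3$.

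(a) *Evolution of the error.* Let

$$
D_{im}=\langle\partial f_i/\partial b_m\rangle,\qquad p=Db+Hh,\qquad P=\langle|p|^2\rangle/K .
$$

Integration by parts gives $\langle f_iX\rangle=\langle p_iX\rangle$ for every linear combination $X$ of the fields. Differentiating the Gaussian average $\epsilon_g$ with respect to its covariance gives

$$
K\dot\epsilon_g=-\operatorname{tr}(D^\top\dot R)-\tfrac12\operatorname{tr}(H\dot Q).
$$

With (5) we obtain

$$
\dot\epsilon_g=-\eta P+\frac1K\Big[\gamma\langle p\cdot h\rangle+\delta\operatorname{tr}(D^\top R)-\frac{\eta^2}2\operatorname{tr}(HG)\Big]. \tag{16}
$$

Here $H_{ij}=\delta_{ij}\langle rg_i''\rangle-\langle g_i'g_j'\rangle/K$ has bounded operator norm. The entries of $D$ are bounded, and $\operatorname{tr}G\le2K\epsilon_g$.

(b) *Symmetry.* By uniqueness, the solution is invariant under permutations within a group, and under simultaneous permutations of groups and teacher units. In particular, all $Q_{ii}$ equal a common value $s$.

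For a unit $i$ in group $k$ write $h_i=\omega_k+\zeta_i$, where $\omega_k$ is the mean field of the group. (A similar separation of common and individual components underlies the mean-field equations of [16].) By symmetry, $\zeta$ is independent of $(b,\omega)$, and the $\zeta_i$ of different groups are independent. For $i\ne j$ in the same group, put

$$
\lambda=\langle\zeta_i^2\rangle,\qquad d=\langle(h_i-h_j)^2\rangle=\frac{2n\lambda}{n-1},\qquad \Psi=s+\ln d .
$$

We also define

$$
u_k=\frac{\omega_k}{\sqrt{1+\lambda}},\qquad \varrho^2=\langle(b_k-u_k)^2\rangle,\qquad \bar r=\tau-\frac1M\sum_kg(u_k).
$$

Initially $\Psi_0=1+\ln2$ in setting (i) and $\Psi_0=3+\ln2$ in setting (ii). We argue up to the first exit from the region

$$
s\le20,\qquad\Psi\le\Psi_0+1,\qquad\text{and, in setting (ii), }\varrho\le\varrho_0. \tag{17}
$$

The constant $\varrho_0\le1$ is chosen in step (c). In this region $\lambda+\ln(2\lambda)\le\Psi\le4+\ln2$, so $\lambda\le3$.

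Gaussian smoothing only rescales the error function. Hence, for $l=0,1,2$,

$$
\langle g^{(l)}(h_i)\mid b,\omega\rangle=(1+\lambda)^{-l/2}\,g^{(l)}(u_k). \tag{18}
$$

The covariance of $\zeta$ has norm at most $2\lambda$. By the Poincaré inequality, the average of $g^{(l)}(h_i)$ over a group has conditional variance at most $C/K$. In particular,

$$
\langle\bar r^2\rangle\le2\epsilon_g\le\varrho^2+C/K. \tag{19}
$$

(c) *The gradient controls the error.* Let

$$
\Xi=\Big\langle\bar r\;\frac1M\sum_kg'(u_k)(b_k-u_k)\Big\rangle .
$$

We show that $\Xi\ge c\varrho^2$ in the region (17).

In setting (i), the mean value theorem gives

$$
\Xi\ge\tfrac2\pi\big\langle(b-u)^2e^{-b^2-u^2}\big\rangle .
$$

The event $|b-u|\ge\varrho/2$ has probability at least $0.6$. Since $\langle u^2\rangle\le20$, the event $b^2+u^2\le210$ has probability at least $0.9$. So $\Xi\ge c\varrho^2$.

In setting (ii), put $X_k=b_k-u_k$. By Taylor expansion, both $\Xi$ and $\langle\bar r^2\rangle$ equal

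$$
M^{-2}\Big\langle\Big(\sum_kg'(b_k)X_k\Big)^2\Big\rangle+O(\varrho^3).
$$

Decompose $X_k=\sum_mE_{km}b_m+X_k^\perp$, with $X^\perp$ independent of $b$. The quadratic form splits into

$$
\Big\langle\Big(\sum_{k,m}E_{km}\,g'(b_k)\,b_m\Big)^2\Big\rangle+\sum_{k,l}\langle g'(b_k)g'(b_l)\rangle\langle X_k^\perp X_l^\perp\rangle .
$$

The functions $g'(b_k)b_m$ are linearly independent, and so are the functions $g'(b_k)$. The form is therefore at least $c\varrho^2$. For a sufficiently small $\varrho_0$ we obtain $\Xi\ge c\varrho^2$ and also $\langle\bar r^2\rangle\ge c\varrho^2$.

Now let $k(i)$ be the group of unit $i$. The Cauchy–Schwarz inequality, (18) and the variance bound give

$$
\sqrt P\,\varrho\ge\frac1K\sum_i\big\langle f_i\,(b_{k(i)}-u_{k(i)})\big\rangle\ge\frac{\Xi}{\sqrt{1+\lambda}}-\frac{C\varrho}K .
$$

With (19) this yields $P\ge c\,\epsilon_g-C/K$.

In (16), the decay term is at most $\gamma\sqrt{Ps}\le\eta P/2+\gamma^2s/(2\eta)$. The drift term is at most $C\delta$, and the noise term is at most $C\eta^2\epsilon_g$. For small $\eta$ it follows that

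$$
\dot\epsilon_g\le-c\eta\,\epsilon_g+C\big(\delta+\gamma^2/\eta+\eta/K\big). \tag{20}
$$

Since $\epsilon_g\le2$ at all times, (14) holds up to the first exit from (17). It remains to rule out such an exit.

(d) *No exit through $\Psi$.* Take $i\ne j$ in the same group. The difference $h_i-h_j$ is independent of $b$, of $h_i+h_j$ and of all other student fields. Integration by parts in this variable gives

$$
\frac{\dot d}{d}=2\eta\langle rg_i''\rangle-\frac\eta K\langle(g_i'-g_j')^2\rangle+\frac{\eta^2}d\langle(f_i-f_j)^2\rangle-2\gamma .
$$

By (2),

$$
\dot s=-2\eta\langle rg_i''\rangle+\eta^2\langle f_i^2\rangle-2\gamma s. \tag{21}
$$

The terms $\langle rg_i''\rangle$ cancel in the sum $\dot\Psi$, just as in the balance law.

Suppose that $\Psi\ge\Psi_0$. Then $d\ge e^{-20}$ and $d\le3s\le60$. The variances $d$ and $4s-d$ of $h_i\mp h_j$ thus lie in a fixed compact subset of $(0,\infty)$. Consequently $\langle(g_i'-g_j')^2\rangle\ge c$, and

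$$
\dot\Psi\le-c\,(\eta/K+\gamma)+C\eta^2\epsilon_g .
$$

We insert (14). The resulting terms $C\gamma^2$ and $C\eta^2/K$ are absorbed by the negative term. The exponential term contributes at most $C\eta$ between consecutive switches, and a switch does not change $\Psi$.

Over a time interval of length $\ell$ on which $\Psi\ge\Psi_0$, the increase of $\Psi$ is therefore at most

$$
C\eta+\ell\,\big[\,C\eta/T-c\,(\eta/K+\gamma)\,\big].
$$

For suitable constants in the theorem, this is less than $1$ if $\ell\le cT/\eta$, and for every $\ell$ if (15) holds.

(e) *No exit through $\varrho$ or $s$.* In setting (ii), the initial state has $\varrho^2=O(1/K)$, so $\epsilon_g(0)\le C/K$. By (20), $\epsilon_g\le C(\delta/\eta+\gamma^2/\eta^2+1/K)$. Since $c\varrho^2\le2\epsilon_g$, the smallness assumptions give $\varrho<\varrho_0$. Then $s=\lambda+(1+\lambda)\langle u_k^2\rangle\le19$.

In setting (i), suppose that $s=20$. Then $4\le\langle u^2\rangle\le20$. The conditional mean of $b$ given $u$ has modulus at most $|u|/2$, so $|\langle g(b)\mid u\rangle|\le g(|u|/2)$. Therefore

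$$
\langle\bar r\,u\,g'(u)\rangle\le-\big\langle[g(|u|)-g(|u|/2)]\,|u|\,g'(u)\big\rangle\le-c .
$$

Equations (18) and (2) give

$$
-\langle rg_i''\rangle=\frac{\langle\bar r\,u\,g'(u)\rangle}{1+\lambda}+O(1/K).
$$

By (21), $\dot s\le-c\eta+C\eta(\eta+1/K)<0$. A switch does not change $s$. So the region (17) is not left in the stated time ranges. ∎

### 3.4 ReLU-SCM under drift

For rectified linear units with fixed output weights, large width does no such harm.

**Theorem 4.** *Let $g(x)=\max(x,0)$, $M=1$, $\tau=g(b)$, $a_i=1$ and $\gamma=0$, with drift (A) and random initialization. For every $\varepsilon>0$ there is a $c>0$ with the following property. If $\eta$, $\delta/\eta$ and $1/K$ are at most $c$, the solution of (5) exists for all times, and $\epsilon_g(\alpha)\le\varepsilon$ for all $\alpha\ge1/(c\eta)$.*

*Proof.* We may assume $\varepsilon<1/5$. Equations (9) and (16) do not rely on (2). They remain valid for $\Sigma\succ0$, with derivatives of $f$ taken in the sense of distributions.

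As before, write $h_i=\omega+\zeta_i$. The state is given by $R=\langle\omega b\rangle$, $q=\langle\omega^2\rangle$ and $\lambda=\langle\zeta_i^2\rangle$, with $s=q+\lambda$. Define the student-teacher angle $\vartheta$ and the student-student angle $\phi$ by

$$
\cos\vartheta=\frac R{\sqrt s},\qquad\cos\phi=\frac{q-\lambda/(K-1)}{s}.
$$

Let $\kappa(x)=[\sin x+(\pi-x)\cos x]/(2\pi)$. The standard Gaussian averages for ReLU units [17] give

$$
2\epsilon_g=\frac12-2\sqrt s\,\kappa(\vartheta)+s\Big[\frac1{2K}+\Big(1-\frac1K\Big)\kappa(\phi)\Big],
$$

$$
p_i=\frac{\pi-\vartheta}{2\pi}\,b-\frac{\pi-\phi}{2\pi}\,\omega+\Big(\Lambda-\frac\phi{2\pi K}\Big)h_i ,
$$

where

$$
\Lambda=\langle rg_i''\rangle=\frac1{2\pi}\Big[\frac{\sin\vartheta}{\sqrt s}-\Big(1-\frac1K\Big)\sin\phi\Big].
$$

These expressions extend continuously to $1/K=0$.

Let $\mathcal K$ be the set of all $(R,q,\lambda,1/K)$ with $R^2\le q$, $\lambda\ge0$ and $\epsilon_g\le1/5$, including $1/K=0$. We have $\epsilon_g\ge\frac14-\frac12\sqrt s$ and $2\epsilon_g\ge\langle r\rangle^2=(1-\sqrt s)^2/(2\pi)$. So $s$ is bounded above and away from zero on $\mathcal K$. Thus $\mathcal K$ is compact, and $P$ is continuous on it. The initial error is $\frac14-\frac1{4\pi}+O(1/K)$, which is below $1/5$ for large $K$.

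We claim that $P=0$ implies $\epsilon_g=0$ at the points of $\mathcal K$ with $1/K=0$. On $\mathcal K$ we have $\vartheta<\pi$, since $\vartheta=\pi$ gives $\epsilon_g\ge1/4$. Hence $P=0$ forces $\omega=xb$ for some $x\neq0$, and $\Lambda^2\lambda=0$.

- If $\lambda=0$, then $\vartheta=\phi=0$ and $\Lambda=0$. So $x=1$ and $\epsilon_g=0$.
- If $\lambda>0$, then $\Lambda=0$ and $x=(\pi-\vartheta)/(\pi-\phi)>0$. Since $\cos\phi=\cos^2\vartheta$, we have $0<\vartheta<\phi<\pi/2$. Thus $s>x^2>1$. But $\Lambda=0$ gives $\sqrt s=\sin\vartheta/\sin\phi<1$, a contradiction.

By compactness there is $c_\varepsilon>0$ such that $P\ge c_\varepsilon$ at all points of $\mathcal K$ with $\epsilon_g\ge\varepsilon$ and $K$ sufficiently large. On $\mathcal K$, the operator norm of $H$ and the entries of $D$ are bounded uniformly in $K$. Equation (16) therefore gives

$$
\dot\epsilon_g\le-\eta P+C(\eta^2+\delta)\le-\eta c_\varepsilon/2\qquad\text{whenever }\varepsilon\le\epsilon_g\le1/5,
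$$

provided that $\eta$ and $\delta/\eta$ are small enough.

So the solution remains in $\mathcal K$. By (9), $\ln\det\Sigma$ decreases at most linearly, and the solution exists for all times. The error reaches $\varepsilon$ within a time $2/(5\eta c_\varepsilon)$ and does not exceed it afterwards. ∎

### 3.5 Discussion: width, drift and forgetting

**The critical width.** Consider the committee teacher under gradual drift, with $\eta$ and $\delta/\eta$ small and $\gamma=0$. By Theorem 3, networks with $1/c\le K\le1/(C\delta)$ and the initial states of Sec. 3.3 track the teacher forever. Their asymptotic error is $O(\delta/\eta+1/K)$. By Theorem 1, no network with $K\ge12\pi M/\delta$ can do so from any non-degenerate initial state. The two widths differ by a factor that depends only on $M$. With $\gamma=C\eta\delta$, the same error bound holds at all large widths.

**Old networks are worse than new ones.** Take $M=1$, random initialization, a small learning rate and a sequence of long tasks of type (B). A wide network without weight decay finishes each of the first $c/\eta$ tasks with an error $O(e^{-c\eta T}+1/K)$. Yet its advantage on late tasks tends to zero, although all tasks have the same distribution. This is loss of plasticity in the sense of the experiments [8]. With $\gamma=C\eta/T$, every task ends with an error $O(e^{-c\eta T}+T^{-2}+1/K)$.

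**The mechanism.** Equation (18) suggests an interpretation. In a wide network, the individual components $\zeta_i$ act as a smoothing of the activation. For the error function, this can be compensated exactly by enlarging the common component $\omega$. The network therefore has an approximate scale invariance, which is broken only at order $1/K$.

Gradient noise drives the weights outward along this direction, and the drift prevents the noise from dying out. The units saturate until they can no longer follow the teacher. Smoothing changes the shape of a ReLU, so with fixed output weights no such direction exists.

## 4 Summary and Outlook

**Error-function networks under drift.** We have derived an exact balance law for the order parameter equations of on-line learning with error-function units. It shows that the successful tracking found in [1] does not extend to wide networks with averaged output. Without weight decay, every such network above a finite width loses its advantage over a constant prediction in the time average. For committee teachers, small learning rates and slow drift, this width is of order $1/\delta$. The adverse interplay of drift and over-parameterization suspected in [1] thus occurs in a strong form.

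**Weight decay and the activation function.** In the settings of Theorem 3, weight decay turns complete failure into permanent tracking. In the single-unit setting of Theorem 4, the ReLU-SCM does not need it. The two activation functions compared in [1] therefore behave in qualitatively different ways at large width.

**Outlook.** The results have several limits.

- The limit $N\to\infty$ is taken before $\alpha\to\infty$. We make no claim about fixed $N$ at arbitrarily late times.
- The cancellation in Proposition 1 is specific to the error function. We have not proved an analogue for $\tanh$, and the two sigmoids need not be interchangeable in wide networks.
- The scaling in (1) and (4) is essential. Theorem 1 does not cover the unnormalized SCM with $K>M$, or output weights that grow without bound.
- For general initial conditions, the failure is established in the time average only.
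- For $M\ge2$, the positive results start from a specialized state.

Natural next questions are the exact constant in the critical width, the smallest weight decay that preserves accurate tracking, and the behavior of ReLU networks with trained output weights.
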